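\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\ctd}{\mathit{ctd}}
\newcommand{\sys}{$\mathrm{AC}^0[p]$-Frege$+\forall$red}

\title{Random 2QBFs with Many Components Are Hard for\\ \sys{} at Their Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amendola, Ricca and Truszczynski introduced random 2QBFs whose matrix is a disjunction of $t$ independent CNF formulas, and found them very hard to solve at the phase transition. We prove that they are hard there when $t$ is large. Consider the multi-component Chen-Interian model with $n$ existential variables, $A\ge n^{1+\varepsilon}$ universal variables, $3A\le t\le n^{O(1)}$ components, and clauses of fixed length with at least one universal and two existential literals. In a window at the phase transition, the formulas are true with high probability, and their depth-$d$ proofs in \sys{} have size $\exp(n^{\Omega(\varepsilon/d)})$. The bound holds for every linear order of the variables within their blocks, even if all propositional reasoning is delegated to a SAT oracle. With that oracle, two existential literals per clause and $t/A\to\infty$, we obtain the entire easy-hard-easy pattern: proof size is polynomial at every fixed clause density except the critical one. For the controlled model with between $2A$ and polynomially many components, and for the disjunctive programs of both models, we prove similar lower bounds on constant-depth certificates.
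\end{abstract}

\section{Introduction}

Random formulas are used as benchmarks because of an experimental finding: solvers slow down sharply at the clause density where the formulas turn from true to false \cite{MSL}. This is the \emph{easy-hard-easy} pattern. Proof complexity accounts for only a part of it. Random 3-CNF formulas need exponentially long resolution refutations \cite{CS}, but they need them at every constant density above the threshold.

Chen and Interian \cite{CI} carried the pattern over to quantified boolean formulas (QBFs) of the form $\forall X\exists Y F$. Amendola, Ricca and Truszczynski \cite{ART} then proposed the \emph{controlled} model, where each universal literal occurs once, and the \emph{multi-component} models, where the matrix is a disjunction of $t$ independent formulas. They derived from them the first models of random disjunctive logic programs. In their experiments running times peak at the phase transition and grow quickly with $t$. Several solvers agreed on this, and they concluded that the hardness belongs to the models. We ask whether such a conclusion can be proved.

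A satisfactory proof should show that the difficulty comes from the quantifiers. The accepted way to ensure this is to make propositional inferences free, that is, to supply a SAT oracle \cite{Chen,BHP}. It should also cover strong forms of reasoning. The strongest of the Frege systems for which Beyersdorff, Bonacina, Chew and Pich \cite{BBCP} prove unconditional exponential lower bounds is \sys. Its lines are constant-depth circuits with gates that count modulo a prime $p$. Their hard formulas are built by hand, so that a single variable is forced to equal a hard function.

For random QBFs, the closest earlier work is that of Beyersdorff, Blinkhorn and Hinde \cite{BBH}. They designed a model with three quantifier blocks and a growing number of components, and proved exponential lower bounds for the QBF versions of resolution, cutting planes and polynomial calculus. Their method counts the different responses that a winning strategy must give. Such a count does not suffice for \sys, since very simple circuits can give exponentially many responses. For random CNF formulas with clauses of logarithmic length, Conneryd \cite{Con} recently proved a lower bound for depth-2 Frege with modular gates. Propositional bounds of this kind disappear in the presence of the oracle.

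In this paper we prove three results. In all of them $n$ is the number of existential variables, clauses have fixed length and at least two existential literals, and $t$ is at most polynomial in $n$.

The main result (Theorem~\ref{thm:ci}) concerns the multi-component Chen-Interian model with $A\ge n^{1+\varepsilon}$ universal variables and $t\ge 3A$ components. We locate its phase transition and show that true formulas there need depth-$d$ \sys{} proofs of size $\exp(n^{\Omega(\varepsilon/d)})$, even with the oracle. To our knowledge, this is the first superpolynomial lower bound for this system in an established model of random QBFs. It covers clauses with one universal and three existential literals, the shape used in the main experiments of \cite{ART}.

The second result (Theorem~\ref{thm:ehe}) is a complete easy-hard-easy pattern in the same model, for two existential literals per clause and $t/A\to\infty$. With the oracle, constant-depth proofs of polynomial size exist at every fixed density other than the threshold. At the threshold they do not.

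The third result (Theorem~\ref{thm:ctd}) concerns the controlled model with $t\ge 2A$, where the two blocks have comparable sizes. At its phase transition, Skolem functions need exponentially large constant-depth circuits, and a natural clausal encoding needs exponentially large proofs. Here and below, ``exponential'' means $\exp(n^{\Omega(1)})$.

The source of the hardness is simple. A winning strategy must pick a satisfiable component. At the phase transition, a slight bias in the universal assignment makes any given component unsatisfiable, so the strategy must notice slight biases. Constant-depth circuits cannot do so. Gamarnik, Mossel and Zadik \cite{GMZ} used sharp thresholds in a related way to prove $\mathrm{AC}^0$ lower bounds for deciding random 2-SAT. Our circuits differ in that they have modular gates and are chosen after the formula.

The main obstacle is that a proof yields only a \emph{sequential} strategy, in which each move is a constant-depth function of the earlier ones. Such a strategy has unbounded depth, and it can use its moves as memory for counting. We show that its first $o(n)$ moves already rule out all but a few components, and that a bias can be directed against these few without reviving the others.

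Our theorems say nothing about a bounded number of components, which is the setting of the experiments in \cite{ART}.

\section{Preliminaries}

All asymptotic statements refer to $n\to\infty$, and inequalities between functions of $n$ are claimed for large $n$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to 1. We write $\mu$ for the uniform measure on truth assignments, and identify a boolean function with the set on which it is true.

\subsection{The fixed-length clause model}

Fix $e\ge2$ and a set $Y$ of $n$ variables. A \emph{random clause} consists of literals on $e$ distinct variables of $Y$, chosen uniformly. Let $\pi(m)$ be the probability that $m$ independent random clauses are satisfiable, and let
\[
m^*=\max\{m:\pi(m)\ge 1/2\}.
\]
Comparison with 2-SAT and the first moment bound give $n/2\le m^*\le 2^en$. The ratio $m^*/n$ tends to the satisfiability threshold of random $e$-SAT, whose existence for all $e\ge 3$ was proved by Carenini \cite{Car}. We do not need the limit, but we need a tail bound.

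\begin{thm}\label{thm:tail}
Fix $e\ge2$ and $0<\theta<1/15$. If $m\ge m^*+n^{1-\theta}$, then $\pi(m)\le\exp(-n^{1-15\theta})$. For $e=2$ we also have $m^*=n+O(n^{3/4})$, $\pi(n)=\Omega(1)$, and $\pi(\lfloor\rho n\rfloor)\to1$ for every $\rho<1$.
\end{thm}

This is a short consequence of \cite{BBCKW} and of a deletion estimate in \cite{Pan}. We derive it in the Appendix and use it in the following form.

\begin{lemma}\label{lem:tail}
Fix $e\ge 2$ and $0<\theta<1/15$. Let $\sigma$ be an assignment to $b$ variables of $Y$, where $0\le b\le n/2$. Let $Z$ be a binomial variable with $\Ex Z+b\ge m^*+2n^{1-\theta}$. Then $Z$ independent random clauses have a model extending $\sigma$ with probability at most $4\exp(-n^{1-15\theta})$.
\end{lemma}
\begin{proof}
Let $\pi_b(z)$ be the probability that $z$ random clauses have a model extending $\sigma$. By symmetry it is the same for all assignments to $b$ variables. Any $b$ satisfiable clauses are satisfied by some assignment to $b$ variables. Hence $\pi(z+b)\ge\pi(b)\pi_b(z)\ge\pi_b(z)/2$. By the Chernoff bound, $Z+b<m^*+n^{1-\theta}$ has probability $\exp(-\Omega(n^{1-2\theta}))$. Theorem~\ref{thm:tail} now gives $\Ex\,\pi(Z+b)\le2\exp(-n^{1-15\theta})$.
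\end{proof}

\subsection{The multi-component models}

Both models of \cite{ART} generate formulas
\[
\Phi=\forall X\exists Y\,(F_1\vee\dots\vee F_t),\qquad |X|=A,\quad |Y|=n,
\]
whose \emph{components} $F_j$ are independent CNF formulas.

In the Chen-Interian model $t$-$Q(a,e;A,n;m)$, a component has $m$ independent clauses. Each has a \emph{universal part}, consisting of uniformly chosen literals on $a$ distinct variables of $X$, and an independent \emph{existential part}, which is a random clause.

In the controlled model $t$-$Q^{\ctd}(e+1,A,n)$, a component consists of the clauses $x_i\vee C_{i,0}$ and $\neg x_i\vee C_{i,1}$ for $i\le A$. The existential parts $C_{i,0},C_{i,1}$ are independent random clauses.

Given an assignment $x$ to $X$, an existential part is \emph{active} if $x$ falsifies the rest of its clause. We write $F_j|_x$ for the conjunction of the active parts of $F_j$, and $\Sat_j$ for the set of $x$ such that $F_j|_x$ is satisfiable. Thus $\Phi$ is true exactly when the sets $\Sat_j$ cover all assignments.

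\subsection{Circuits and proofs}

Throughout, $p$ is a fixed prime and $d\ge1$ is a fixed integer. \emph{Circuits} have negations and unbounded fan-in $\wedge$, $\vee$ and $\mathrm{MOD}_p$ gates. Size is the number of gates, and negations do not count towards depth. A \emph{Skolem function} for $\forall X\exists U M$ is a map $f$ such that $M(x,f(x))$ holds for all $x$. A circuit computing one is a \emph{Skolem circuit}.

Consider a prenex QBF with a linearly ordered prefix. A \emph{depth-$d$ refutation} of it is a sequence of depth-$d$ circuits, called lines, that ends with the constant 0. Each line is obtained by one of two rules.
\begin{itemize}
\item \emph{Consequence.} The line follows propositionally from the matrix and the earlier lines.
\item \emph{Reduction.} The line is $L[u/B]$, where $u$ is universal, $L$ is an earlier line with no variable to the right of $u$, and $B$ is a depth-$d$ circuit in variables to the left of $u$.
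\end{itemize}
The size of the refutation is the number of lines plus the number of gates in the lines and in the circuits $B$. This is \sys{} \cite{BBCP} with a SAT oracle in place of the Frege rules, so lower bounds for it hold for \sys{} too.

A \emph{proof} of $\forall X\exists U M$ is a refutation of $\exists X\forall U\neg M$. We also accept a refutation of any encoding $\exists X\forall U\exists W\psi$ with $\exists W\psi\equiv\neg M$. The next lemma is the strategy extraction argument of \cite{BBCP}, in the form we need.

\begin{lemma}\label{lem:extract}
Suppose $\forall X\exists u_1\dots\exists u_r M$ has a depth-$d$ proof, or a depth-$d$ Skolem circuit, of size $S$. Then it has a Skolem function $f$ such that, for all $b\le r$ and $\sigma\in\{0,1\}^b$, the set $\{x:(f_1(x),\dots,f_b(x))=\sigma\}$ has a circuit of depth $d+3$ and size $O(S+b)$.
\end{lemma}
\begin{proof}
The case of a Skolem circuit is immediate. Given a proof, define $g_i(x,u_1,\dots,u_{i-1})$ as follows. Find the first reduction on $u_i$ whose conclusion $L[u_i/B]$ is false, and return the value of $B$. If there is none, return 0. This is a circuit of depth $d+2$, and all $g_i$ with $i\le b$ have $O(S+b)$ gates together. Put $f_i(x)=g_i(x,f_1(x),\dots,f_{i-1}(x))$. The set in the statement is defined by the conjunction of the conditions $g_i(x,\sigma_1,\dots,\sigma_{i-1})=\sigma_i$ for $i\le b$.

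Suppose $M(x,f(x))$ is false. Extend $(x,f(x))$ to a model of the refuted matrix, and take the first line that this model falsifies. It is not a consequence step, so it is a reduction $L[u_i/B]$. By the definition of $g_i$, the values of $u_i$ and $B$ agree. So the earlier line $L$ is false as well, a contradiction.
\end{proof}

\section{Lower bounds at the phase transition}

We first show that a small circuit cannot be sensitive to a slight bias, even if it accepts very few inputs. We then treat the controlled model, where this fact applies directly, and finally the Chen-Interian model.

\subsection{Biased assignments}

A \emph{bias} is a set $D$ of variables, each with a \emph{target} value. For $0\le\eta\le1$, let $\nu_\eta$ be the product measure in which each variable of $D$ takes its target with probability $(1+\eta)/2$ and the other variables are uniform.

The following lemma is a version of the lower bound for the coin problem, which goes back to \cite{SV}. It is close to Srinivasan's robust Heged\H{u}s lemma \cite{Sri}. The dimension count in the proof comes from that work and from Nie and Wang \cite{NieW}.

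\begin{lemma}\label{lem:coin}
Let $N\ge2$ and $b\ge\max(N,50)$ be integers, and let $h$ have a depth-$d$ circuit of size $S\ge2$. Suppose that, for some bias,
\[
\mu(h)\ge2^{-b}\qquad\text{and}\qquad\nu_\eta(h)\le2^{-10b}\ \text{ for all }\eta\in[1/N,1].
\]
Then $\log S\ge c_pN^{1/d}$, where $c_p>0$ depends only on $p$.
\end{lemma}
\begin{proof}
By \cite{Raz,Smo}, there is a random $\{0,1\}$-valued polynomial over $\mathbb F_p$ of degree $(O_p(\log S))^d$ that agrees with $h$ at each input with probability at least $9/10$. The majority of $O(b)$ independent copies is a random polynomial $P$ with error probability at most $2^{-10b}$ at each input. Its degree is at most some $\delta=O(b)(O_p(\log S))^d$. It suffices to show that $\delta>s$, where $s=Nb$.

Let $w=2N^2b$ and take new variables $z_1,\dots,z_w$. Independently for each variable in $D$, choose a uniform $i\le w$, and substitute for the variable its target if $z_i=0$ and the other value if $z_i=1$. Substitute independent uniform bits for the variables outside $D$. This turns $P$ into a random polynomial $Q(z)$ of degree at most $\delta$. For a fixed $z$ of Hamming weight $(1-\eta)w/2$, the substituted input has law $\nu_\eta$.

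Let $T=\{z\in\{0,1\}^w:Q(z)\neq0\}$, and let $U$ be the Hamming ball of radius $w/2-s$ around the origin. Points of weight $w/2$ have $\eta=0$, and points of $U$ have $\eta\ge1/N$. Therefore
\[
\Ex|T|\ge\frac{2^{w-b-1}}{w+1},\qquad \Ex|T\cap U|\le2^{w-10b+1}.
\]
Let $V$ be a ball of radius $w/2-2s$ with an independent uniform centre. The binary entropy satisfies $H(\frac12-\frac1N)\ge1-4/N^2$, so $|V|\ge2^{w-8b}/(w+1)$. Hence $\Ex|T\cap V|\ge2^{w-9b-1}/(w+1)^2$. Since $w\le2b^3$ and $b\ge50$, this exceeds $\Ex|T\cap U|$. Fix $Q$ and $V$ with $|T\cap V|>|T\cap U|$.

Every function on a Hamming ball of radius $r$ is represented by exactly one multilinear polynomial of degree at most $r$. So those of degree at most $w/2-2s$ that vanish on $V\setminus T$ form a space of dimension $|T\cap V|$. It contains a nonzero polynomial $R$ that vanishes on $T\cap U$. This $R$ is nonzero at some point of $T\cap V$. Thus $QR$ is a nonzero function that vanishes on $U$, and its degree must exceed the radius of $U$. We get $\delta+w/2-2s>w/2-s$, as required.
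\end{proof}

\subsection{The controlled model}

Besides $\Phi$, we consider its \emph{selector encoding}
\[
\forall X\,\exists v_1\dots\exists v_t\,\exists Y\ \Bigl((v_1\vee\dots\vee v_t)\wedge\bigwedge_{j\le t}\ \bigwedge_{C\in F_j}(\neg v_j\vee C)\Bigr),
\]
in which the new variables precede $Y$.

\begin{thm}\label{thm:ctd}
Fix $e\ge2$, $0<\varepsilon\le1$ and $c>1$. Let $\Phi$ be drawn from $t$-$Q^{\ctd}(e+1,A,n)$, where $2A\le t\le n^c$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] If $A\le m^*$, then $\Phi$ is true. If $A\ge m^*+n^{15/16}$, then $\Phi$ is false.
\item[(b)] If $|A-m^*|\le n^{1-\varepsilon}$, then every depth-$d$ Skolem circuit for $\Phi$, and every depth-$d$ proof of its selector encoding, has size at least $\exp(n^{\varepsilon/(150d)})$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) For a fixed $x$, the events $x\in\Sat_j$ are independent and have probability $\pi(A)$. If $A\le m^*$, the expected number of uncovered assignments is at most $2^A2^{-t}$, and also at most $2^A(1-\pi(A))$. The first bound tends to 0 when $A\to\infty$, and the second when $A$ is bounded. (This is Lautemann's covering argument \cite{Lau}.) If $A\ge m^*+n^{15/16}$, then by Theorem~\ref{thm:tail} a fixed $x$ is covered with probability at most $t\exp(-n^{1/16})$.

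(b) Every assignment activates exactly $A$ parts of a component, so a bias cannot increase their number. We use it to activate parts that matter in place of parts that do not.

Fix $j$. Call an existential part of $F_j$ \emph{idle} if one of its variables occurs in none of the other $2A-1$ parts. Adding idle parts to a satisfiable set of parts leaves it satisfiable. Let $D_j$ be the set of $x_i$ for which exactly one of $C_{i,0},C_{i,1}$ is idle, and let the target of $x_i$ be the value that activates the other one. Write $\nu^j_\eta$ for the resulting measures. Moving a variable to its target never turns an unsatisfiable $F_j|_x$ into a satisfiable one. So $\nu^j_\eta(\Sat_j)$ is nonincreasing in $\eta$.

Put $N=\lfloor n^{\varepsilon/33}\rfloor$ and $s=\lceil2n^{1-\varepsilon/32}\rceil$. We claim that
\begin{equation}\label{eq:ctd}
\Ex\,\nu^j_{1/N}(\Sat_j)\le2\exp(-n^{17/32}).
\end{equation}
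Choose $x$ uniformly, and let $C_i=C_{i,x_i}$ and $C'_i=C_{i,1-x_i}$. These are $2A$ independent random clauses. Mark each index independently with probability $1/N$, and let $I$ be the set of marked $i$ such that $C_i$ is idle. Obtain $x'$ from $x$ by flipping the variables indexed by $I$. Given $F_j$, the law of $x'$ is $\nu^j_{1/N}$. (If both parts at $i$ are idle, the flip is independent of $x_i$, so $x'_i$ is uniform.) If $x'\in\Sat_j$, we can add back the idle parts that were removed, and so
\[
\{C_1,\dots,C_A\}\cup\{C'_i:i\in I\}
\]
is satisfiable.

Condition on the marks, on $C_1,\dots,C_A$, and on the \emph{multiset} of $C'_1,\dots,C'_A$. This determines $I$, while the arrangement of the multiset remains uniform. If $|I|\ge s$, the clauses $C'_i$ at the first $s$ indices of $I$ therefore have the same conditional law as $C'_1,\dots,C'_s$. It follows that
\[
\Pr[x'\in\Sat_j]\le\pi(A+s)+\Pr[|I|<s].
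\]
The first term is at most $\exp(-n^{17/32})$, by Theorem~\ref{thm:tail} with $\theta=\varepsilon/32$. For the second, each $C_i$ is idle with probability at least $(1-e/n)^{2A-1}=\Omega(1)$. Replacing one part changes the number of idle $C_i$ by at most $2e+1$. By the bounded differences inequality this number is $\Omega(n)$, except with probability $\exp(-\Omega(n))$. Since $s=o(n/N)$, the Chernoff bound gives $\Pr[|I|<s]\le\exp(-\Omega(n/N))$. This proves (\ref{eq:ctd}).

Let $b=\lceil\sqrt n\,\rceil$. By Markov's inequality and a union bound, w.h.p.\ we have $\nu^j_\eta(\Sat_j)\le2^{-10b}$ for all $j\le t$ and $\eta\ge1/N$. Assume this holds.

Given a Skolem circuit $f$ of size $S$, put $h_j(x)=F_j(x,f(x))$. Given a proof of the selector encoding of size $S$, take the function from Lemma~\ref{lem:extract}, and let $h_j(x)$ say that its first $j$ values are $0,\dots,0,1$. In both cases $h_j$ has depth at most $d+3$ and size $O(S)+n^{O(1)}$. Moreover $h_j\subseteq\Sat_j$, and the sets $h_j$ cover all assignments. Some $h_j$ has $\mu(h_j)\ge1/t\ge2^{-b}$. Lemma~\ref{lem:coin} gives $\log(S+n)=\Omega(N^{1/(d+3)})$, and the bound follows because $33(d+3)<150d$.
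\end{proof}

The proof shows that the components cooperate. For $A=m^*$, inequality (\ref{eq:ctd}) implies that w.h.p.\ every single formula $\forall X\exists YF_j$ is false, although $\Phi$ is true. The identity $q_t=1-(1-q_1)^t$, stated in the arXiv version of \cite{ART} for the probability $q_t$ that a $t$-component QBF is true, therefore holds in general only as a lower bound on $q_t$. We do not use it.

\subsection{The Chen-Interian model}

Selectors force a strategy to name its component before it does anything else. Our main theorem needs no such device.

\begin{thm}\label{thm:ci}
Fix $a\ge1$, $e\ge2$, $0<\varepsilon\le1$ and $c>1$. Let $\Phi$ be drawn from $t$-$Q(a,e;A,n;m)$, where $A\ge n^{1+\varepsilon}$ and $3A\le t\le n^c$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] If $m\le2^am^*$, then $\Phi$ is true. If $m\ge2^am^*+n^{19/20}$, then $\Phi$ is false.
\item[(b)] If $|m-2^am^*|\le n^{1-\varepsilon}$, then for every order of the variables within $X$ and within $Y$, every depth-$d$ proof of $\Phi$ has size at least
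\[
\exp\bigl(n^{\varepsilon/(5000d)}\bigr).
\]
The same bound holds for depth-$d$ Skolem circuits.
\end{enumerate}
In particular, for $2^am^*-n^{1-\varepsilon}\le m\le2^am^*$ the formula is w.h.p.\ both true and hard to prove.
\end{thm}
\begin{proof}
(a) For a fixed $x$, the formula $F_j|_x$ consists of $Z$ random clauses, where $Z$ has law $\mathrm{Bin}(m,2^{-a})$. A binomial variable with an integer mean has that mean as its median. So if $m\le2^am^*$, then $\Pr[Z\le m^*]\ge1/2$ and $\Pr[x\in\Sat_j]\ge1/4$. The expected number of uncovered assignments is at most $2^A(3/4)^{3A}\to0$. If $m\ge2^am^*+n^{19/20}$, Lemma~\ref{lem:tail} with $b=0$ and $\theta=1/16$ shows that a fixed $x$ is covered with probability at most $4t\exp(-n^{1/16})$.

(b) Put $\theta=\varepsilon/70$ and
\[
b=\lceil3n^{1-\theta}\rceil,\qquad q=\lceil n^{16\theta}\rceil,\qquad g=\lceil n^{1-35\theta}\rceil,\qquad N=\lfloor n^{\theta/17}\rfloor .
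\]
We will use the relations
\begin{equation}\label{eq:par}
m=\Theta(n),\quad qg\log n=o(n^{1-15\theta}),\quad q\log t=o(b),\quad b=o(n^{1-15\theta/16}).
\end{equation}
The first three steps establish properties that $\Phi$ has w.h.p. The last step is deterministic.

\medskip\noindent\emph{Step 1: components overlap little.}
Take two components and list their $2am$ occurrences of universal variables. Each occurrence repeats an earlier variable with conditional probability at most $2am/(A-a)$. The number of repetitions is thus dominated by a binomial variable with mean $O(n^{1-\varepsilon})=o(g)$, and it exceeds $g$ with probability at most $2^{-g}$. A union bound over pairs gives, w.h.p.:
\begin{quote}
(P1) Any two components share at most $g$ universal variables. In each component at most $g$ universal variables occur more than once, and they have at most $2g$ occurrences there.
\end{quote}

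\noindent\emph{Step 2: a slight bias defeats a given component.}
Let $D_j$ be the set of universal variables that occur exactly once in $F_j$. The target of such a variable is the value that falsifies its occurrence. Write $\nu^j_\eta$ for the resulting measures.

Condition on universal parts satisfying (P1). The existential parts remain independent random clauses. At least $m-2g$ clauses of $F_j$ have all their universal variables in $D_j$. Under $\nu^j_{1/N}$, their existential parts are active independently, each with the same probability, which is at least $2^{-a}(1+1/N)$. The expected number of active ones is at least
\[
2^{-a}(m-2g)(1+1/N)\ge m^*+2n^{1-\theta/16}.
\]
Lemma~\ref{lem:tail}, with no variables assigned and with $\theta/16$ in place of $\theta$, gives $\Ex\,\nu^j_{1/N}(\Sat_j)\le4\exp(-n^{1-15\theta/16})$. By (\ref{eq:par}), Markov's inequality and a union bound, w.h.p.:
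\begin{quote}
(P2) $\nu^j_{1/N}(\Sat_j)\le2^{-30b}$ for every $j\le t$.
\end{quote}

\noindent\emph{Step 3: $b$ moves rule out all but a few components.}
Here we return to the unconditioned model. Let $\sigma$ be an assignment to $b$ variables of $Y$, and let $\Sat_j(\sigma)$ be the set of $x$ such that $F_j|_x$ has a model extending $\sigma$. Since $2^{-a}m+b\ge m^*+2n^{1-\theta}$, Lemma~\ref{lem:tail} gives
\[
\Ex\,\mu(\Sat_j(\sigma))\le4\exp(-n^{1-15\theta}).
\]
Let $\Near_j(\sigma)$ be the set of $x$ within Hamming distance $qg$ of $\Sat_j(\sigma)$. The latter set depends on at most $am$ variables, so
\[
\mu(\Near_j(\sigma))\le(am+1)^{qg}\,\mu(\Sat_j(\sigma)).
\]
The law of $F_j$ is invariant under negating universal variables. Hence $\Pr[x\in\Near_j(\sigma)]=\Ex\,\mu(\Near_j(\sigma))$ for each fixed $x$. By (\ref{eq:par}), this is at most $t^{-1}\exp(-n^{1-15\theta}/2)$.

Let $J(x,\sigma)=\{j:x\in\Near_j(\sigma)\}$. The components are independent, so
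\[
\Pr\bigl[\,|J(x,\sigma)|\ge q\,\bigr]\le\exp(-qn^{1-15\theta}/2)\le\exp(-n^{1+\theta}/2).
\]
There are at most $3^n$ choices of $\sigma$, counting the choice of its domain. Markov's inequality and a union bound give, w.h.p.:
\begin{quote}
(P3) For every $\sigma$, the set of $x$ with $|J(x,\sigma)|\ge q$ has measure at most $2^{-b-1}$.
\end{quote}

\noindent\emph{Step 4: defeating the remaining components.}
Assume (P1)--(P3). Fix an order of the variables and a proof, or a Skolem circuit, of size $S$. Let $f$ be the function from Lemma~\ref{lem:extract}. Let $\sigma$ be the most frequent value of $f$ on the first $b$ variables of $Y$, and let $h$ be the set of $x$ that produce it. Then $h$ has a circuit of depth $d+3$ and size $O(S+n)$, and
\begin{equation}\label{eq:h}
\mu(h)\ge2^{-b},\qquad h\subseteq\bigcup_{j\le t}\Sat_j(\sigma).
\end{equation}
By (P3) and (\ref{eq:par}), there is a set $J$ of fewer than $q$ components such that $h_J=\{x\in h:J(x,\sigma)=J\}$ satisfies
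\[
\mu(h_J)\ge2^{-b-1}(t+1)^{-q}\ge2^{-2b}.
\]

We now exploit the small overlaps by fixing variables, much as in \cite{NW}. Let $D$ be the set of universal variables with exactly one occurrence in the components of $J$ taken together. By averaging, we can fix the variables outside $D$ so that $h_J$ has relative measure at least $2^{-2b}$ in the resulting subcube $K$. Let $h'$ be the restriction of $h$ to $K$. It is a function of the variables in $D$, and $\mu(h')\ge2^{-2b}$.

Choose $x_0\in h_J\cap K$, and let $i\notin J$. By (P1), at most $qg$ variables of $F_i$ lie in $D$. If $\Sat_i(\sigma)$ met $K$, changing only these variables would move $x_0$ into $\Sat_i(\sigma)$. That is impossible, as $x_0\notin\Near_i(\sigma)$. So (\ref{eq:h}) gives
\[
h'\subseteq\bigcup_{j\in J}\Sat_j .
\]

Give each variable of $D$ the target that falsifies its one occurrence in $J$, and let $\nu_\eta$ be the resulting measures on $K$. Let $j\in J$. Moving a variable to its target can only add an active part to $F_j$, so $\nu_\eta(\Sat_j)$ is nonincreasing in $\eta$. By (P1), at most $qg$ universal variables of $F_j$ lie outside $D$. On the universal variables of $F_j$, the measure $\nu_{1/N}$ is $\nu^j_{1/N}$ conditioned on the values that these variables have in $K$. The conditioning event has probability at least $4^{-qg}$. By (P2) and (\ref{eq:par}), for every $\eta\ge1/N$,
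\[
\nu_\eta(h')\le\sum_{j\in J}\nu_{1/N}(\Sat_j)\le q\,4^{qg}\,2^{-30b}\le2^{-20b}.
\]
Lemma~\ref{lem:coin}, applied to $h'$ with $2b$ in place of $b$, gives $\log(S+n)=\Omega(N^{1/(d+3)})$. Since $N=\lfloor n^{\varepsilon/1190}\rfloor$ and $1190(d+3)<5000d$, the bound follows.
\end{proof}

The proof inspects only the first $b$ existential moves. It therefore applies unchanged to any clausal encoding of $\Phi$ whose auxiliary variables are existentially quantified after $Y$, such as the Tseitin encoding.

The assumption that $t$ grows cannot simply be dropped. If $t$ is bounded, $m=O(n)$ and $A/n^2\to\infty$, then w.h.p.\ no universal variable occurs twice. In that case $\Phi$ is false or has a constant Skolem function.

\section{The easy-hard-easy pattern}

For two existential literals per clause, we can show that the phase transition is the only hard density. The upper bounds in this section use the oracle.

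\begin{thm}\label{thm:ehe}
Fix $a\ge1$, $0<\varepsilon\le1/5$, $c>1$ and $\rho>0$. Let $\Phi$ be drawn from $t$-$Q(a,2;A,n;\lfloor\rho n\rfloor)$, where $A\ge n^{1+\varepsilon}$, $t/A\to\infty$ and $t\le n^c$. There is an absolute constant $d_0$ such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] If $\rho<2^a$, then $\Phi$ is true and has a depth-$d_0$ proof of polynomial size.
\item[(b)] If $\rho=2^a$, then $\Phi$ is true and its depth-$d$ proofs have size at least $\exp(n^{\varepsilon/(5000d)})$.
\item[(c)] If $\rho>2^a$, then $\Phi$ is false and has a depth-$d_0$ refutation of polynomial size.
\end{enumerate}
\end{thm}
\begin{proof}
(a) It suffices to find a Skolem circuit $f$ of constant depth and polynomial size. Indeed, let $L_i=\bigvee_{k\le i}(y_k\neq f_k(x))$. Then $L_n$ is a consequence of the negated matrix, the reduction $L_i[y_i/f_i]$ is equivalent to $L_{i-1}$, and $L_0=0$.

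The implication digraph of a 2-CNF formula has the arcs $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$ for every clause $\ell\vee\ell'$. Call a path \emph{proper} if its literals are on distinct variables. For $z$ random clauses, the expected number of proper paths of length $k$, with parallel arcs distinguished, is at most
\begin{equation}\label{eq:paths}
(2n)^{k+1}\Bigl(\frac{z}{2n(n-1)}\Bigr)^k=2n\Bigl(\frac z{n-1}\Bigr)^k .
\end{equation}
Fix $\gamma$ with $2^{-a}\rho<\gamma<1$. Choose $k_0=O(\log n)$ so that (\ref{eq:paths}) tends to 0 for $k=k_0$ and $z\le\gamma n$. Say that $F_j$ is \emph{tame} at $x$ if $F_j|_x$ is satisfiable and has no proper path of length $k_0$. For fixed $x$ and $j$, w.h.p.\ at most $\gamma n$ parts are active, so $F_j$ is tame at $x$ with probability $1-o(1)$. Since $t\ge A$, w.h.p.\ every $x$ has a tame component. Next apply (\ref{eq:paths}) to all $\lfloor\rho n\rfloor$ existential parts of each component. By Markov's inequality, w.h.p.\ these $t$ digraphs have $n^{O(1)}$ proper paths of length less than $k_0$ in total.

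Hence the statement that $F_j|_x$ has a proper path of length less than $k_0$ from $\ell$ to $\ell'$ is a DNF formula in $x$ of polynomial size. (We allow length 0.) Under any model of a 2-CNF formula, a simple path consists of false literals followed by true ones. So it is a concatenation of at most three proper paths: the false segment, one arc, and the true segment. The threefold composition of our DNF relation thus equals reachability whenever $F_j$ is tame at $x$.

A model can be read off from reachability in constant depth (cf.\ \cite{CL}). For each $i$, consider the sets of literals reachable from $y_i$ and from $\neg y_i$. If the formula is satisfiable, one of them is consistent. Let $\Gamma_i$ be the first consistent one. Assign each variable according to the first $\Gamma_i$ that mentions it. Given a clause, the first $\Gamma_i$ that mentions one of its variables contains one of its literals, because it is closed under arcs. So the clause is satisfied.

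The circuit $f$ carries out this computation for all components in parallel. It tests each result against its component and outputs the first one that passes.

(b) For a fixed $x$, a component has at most $n$ active parts with probability at least $1/2$. So $\Pr[x\in\Sat_j]\ge\pi(n)/2=\Omega(1)$. Since $t/A\to\infty$, a union bound over $x$ shows that $\Phi$ is true w.h.p. As $m^*=n+O(n^{3/4})$, Theorem~\ref{thm:ci}(b) applies.

(c) By Theorem~\ref{thm:ci}(a), w.h.p.\ some assignment $x^*$ lies in no $\Sat_j$. The clause $\bigvee_{i\le A}(x_i\ne x^*_i)$ is then a consequence of the matrix. Reducing its variables from right to left gives the empty clause.
\end{proof}

The dependence on $d$ in (b) has the right form. Reachability among $2n$ literals can be computed in $r$ rounds, each raising a relation to the power $\lceil(2n)^{1/r}\rceil$ by a DNF formula. The construction in (a) then gives proofs of depth $2r+O(1)$ and size $\exp(O(n^{1/r}\log n))$ at the threshold too.

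\section{Random disjunctive programs}

In \cite{ART}, an extension of the Eiter-Gottlob translation \cite{EG} turns $\Phi$ into a disjunctive program that has an answer set exactly when $\Phi$ is false. Its fixed rules are
\[
z\vee z'\ \ (z\in X\cup Y),\qquad y\leftarrow w,\ \ y'\leftarrow w\ \ (y\in Y),
\]
\[
w\leftarrow w_1,\dots,w_t,\qquad w\leftarrow\mathit{not}\ w.
\]
In addition, each clause of $F_j$ gives a rule with head $w_j$. Its body contains $z'$ for each literal $z$ of the clause, and $z$ for each literal $\neg z$.

An assignment $x$ determines a \emph{candidate} model $I_x$. It contains $z$ for each true $z\in X$, $z'$ for each false one, and all the atoms $y$, $y'$, $w_j$ and $w$. A stable model check rejects $I_x$ by finding a \emph{witness}, that is, a proper subset of $I_x$ that is a model of the reduct. At the phase transition, no small constant-depth circuit produces witnesses, however much effort is spent on tailoring it to the program.

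\begin{corollary}
Let $\Phi$ be as in Theorem~\ref{thm:ctd} with $m^*-n^{1-\varepsilon}\le A\le m^*$, or as in Theorem~\ref{thm:ci} with $2^am^*-n^{1-\varepsilon}\le m\le2^am^*$. Then w.h.p.\ its program has no answer set, and every depth-$d$ circuit that maps each $x$ to a witness for $I_x$ has size at least $\exp(n^{\varepsilon/(5000d)})$.
\end{corollary}
\begin{proof}
W.h.p.\ $\Phi$ is true, so the program has no answer set. Let $I$ be a witness for $I_x$. By the disjunctive rules, $I$ agrees with $I_x$ on the atoms of $X$ and their primed copies. If $I$ contained every $w_j$, it would equal $I_x$. So it omits some $w_j$. Make $y\in Y$ true exactly when $y\in I$, and note that otherwise $y'\in I$. If this assignment and $x$ falsified a clause of $F_j$, the body of its rule would lie in $I$, forcing $w_j\in I$. So the outputs of the circuit for the atoms of $Y$ form a Skolem function, and the two theorems apply.
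\end{proof}

\section{Conclusions}

We proved that, with sufficiently many components, the models of \cite{ART} generate hard instances at their phase transition. For the Chen-Interian version with $A\ge n^{1+\varepsilon}$, the instances are hard for \sys{} even with a SAT oracle. For two existential literals per clause, and with the oracle, the threshold is the only fixed density at which they are hard.

Our work leaves three questions open. First, Theorem~\ref{thm:ci} relies on small overlaps between components. We do not know whether its conclusion holds for the controlled model without selectors, or when $A=O(n)$. Second, it does not cover variants of the reduction rule that treat a block as unordered, since these let a strategy overwrite its earlier moves. Third, we do not know whether a bounded number of components can already make the formulas hard for \sys{} with the oracle.

\section*{Appendix}

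\subsection*{Proof of Theorem~\ref{thm:tail} for $e=2$}

We use \cite[Theorem~1.1]{BBCKW}. It gives constants $\varepsilon_0,\lambda_0>0$ such that a uniform set of $n+\lambda n^{2/3}$ \emph{distinct} 2-clauses is satisfiable with probability
\[
\begin{cases}
1-\Theta(|\lambda|^{-3})&\text{if }-\varepsilon_0n^{1/3}\le\lambda\le-\lambda_0,\\
\Theta(1)&\text{if }|\lambda|\le\lambda_0,\\
\exp(-\Theta(\lambda^3))&\text{if }\lambda_0\le\lambda\le\varepsilon_0n^{1/3}.
\end{cases}
\]
In our model, the set of distinct clauses is uniform given its size. So repetitions can only raise the probability of satisfiability. This gives $\pi(n)=\Omega(1)$ and $\pi(\lfloor n-n^{3/4}\rfloor)\to1$.

Among at most $2n$ clauses, each repeats an earlier one with conditional probability $O(1/n)$. So the probability of $s$ or more repetitions is at most $(O(1)/s)^s$. For $n^{3/4}\le\Delta=o(n)$, taking $s=\lceil\Delta/2\rceil$ yields
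\[
\pi(\lceil n+\Delta\rceil)\le\exp(-\Omega(\Delta^3/n^2))+\exp(-\Delta).
\]
With $\Delta=n^{3/4}$ we get $m^*=n+O(n^{3/4})$. With $\Delta=n^{1-\theta}/2$ we get the tail bound.\qed

\subsection*{Proof of Theorem~\ref{thm:tail} for $e\ge3$}

We use the following estimate, which is Lemma~5.3 of Panchenko \cite{Pan} with moment exponent $6/5$. It builds on work of Carenini \cite{Car} and OpenAI \cite{OAI}. Let clauses arrive at the times of a Poisson process of rate 1, each consisting of $e$ independent uniform literals. Let $T_r$ be the first time at which no deletion of at most $r$ variables, together with the clauses containing them, leaves a satisfiable formula. Then for every fixed $\Lambda>0$ there is a constant $C=C(e,\Lambda)$ such that, for $0\le r\le n$,
\begin{equation}\label{eq:del}
\Ex\min(T_r,\Lambda n)-\Ex\min(T_0,\Lambda n)\le Cn(r/n)^{1/6}.
\end{equation}

Put $\Lambda=2^e+1$, $\Delta=n^{1-\theta}$ and $r=\lceil n^{1-7\theta}\rceil$. By monotonicity we may take $m=\lceil m^*+\Delta\rceil$. Call an arriving clause \emph{regular} if its variables are distinct. The regular clauses are independent random clauses in our sense. The number of other clauses up to time $\Lambda n$ has bounded mean.

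With probability more than $1/2$, the first $m^*+1$ regular clauses are unsatisfiable. W.h.p.\ they arrive by time $m^*+\Delta/3$. By (\ref{eq:del}), the nonnegative difference $\min(T_{2r},\Lambda n)-\min(T_0,\Lambda n)$ has mean $O(n^{1-7\theta/6})=o(\Delta)$, so w.h.p.\ it is at most $\Delta/3$. Thus $T_{2r}\le m^*+2\Delta/3$ with probability at least $1/2-o(1)$.

On this event every assignment violates more than $2r$ of the clauses present at time $m^*+2\Delta/3$. Otherwise, deleting one variable from each violated clause would leave a satisfiable formula. W.h.p.\ at most $m$ regular clauses and at most $r$ other clauses are present at that time. Let $U$ be the least number of the first $m$ regular clauses that an assignment violates. We have shown that $\Pr[U\ge r]\ge1/3$.

Replacing one clause changes $U$ by at most 1. With $u=\Ex U$, the bounded differences inequality gives
\[
\Pr[U=0]\,\Pr[U\ge r]\le\exp\Bigl(-\frac{2u^2+2\max(r-u,0)^2}{m}\Bigr)\le\exp(-r^2/m).
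\]
Therefore $\pi(m)\le3\exp(-n^{1-14\theta}/\Lambda)\le\exp(-n^{1-15\theta})$.\qed

\end{document}
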